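# The Price of Packet Loss in Local and Remote LQG Games: Stabilizing Equilibria and an Optimal Transport Obstruction to Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted infinite-horizon linear quadratic nonzero-sum game between a local player, who observes the state, and a remote player, who receives it over an i.i.d. packet-dropping uplink. The downlink is perfect, the weights and the Gaussian noise covariance are positive definite, and the local input matrix has full column rank. Strategies may be nonlinear, randomized and history dependent.

We first show that, at every discount factor, a mean-square stabilizing perfect equilibrium exists exactly when cooperating controllers can stabilize the plant. For such plants with an invertible state matrix, we then determine the limit of the least weighted Nash cost as the discount factor tends to one. It is the cooperative optimum plus the value of a control problem with optimal transport constraints. If the remote player has positive weight, this excess vanishes if and only if three explicit quadratic forms are simultaneously diagonalizable. At any fixed loss probability, there are two-dimensional examples in which it is an arbitrarily large multiple of the cooperative optimum. It disappears if each packet also carries the preceding state.

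**Index Terms.** Stochastic nonzero-sum game, local and remote players, packet loss, Nash equilibrium, folk theorem, optimal transport.

## I. Introduction

In local and remote control, one controller sits at the plant and a second one learns the state through an unreliable link. The theory for a common cost is well developed. Optimal strategies are linear [3], [5], [6], and a finite average cost is achievable exactly when the loss probability is below a critical value [4].

Li, Qi and Lv [1] gave the two controllers different costs. On a finite horizon they characterized open-loop equilibria and derived feedback gains within a prescribed linear class. In their closed-loop notion, one cost is minimized over the gain on the state estimate and the other over the gain on the estimation error. Li, Qi and Ding [2] use a similar decomposition for delayed measurements and pass to a steady state. These results do not cover arbitrary deviations of each player in its own input. The common information method of [7] does not apply either, since it requires beliefs that do not depend on the strategies.

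This leaves two basic questions. Do selfish controllers need a better channel than cooperating ones in order to stabilize the plant? And how much performance must they lose? Efficiency losses in differential games were studied in [8] for open-loop and feedback equilibria. For unrestricted strategies, the folk theorems [9], [10] suggest that patient players need lose nothing.

Packet loss can defeat this expectation. During a run of lost packets, the local player can pretend that the last noise vector was a rotated copy of the true one and steer the plant accordingly. The remote player's observations keep their law, so no test detects the change and no threat deters it. The remote player can check the distribution of the state at each step of the run, but not how one distribution is moved to the next. The local player will move it in the cheapest way.

The contributions are as follows. All use Assumption 1 below. The last three also assume cooperative stabilizability and an invertible state matrix.

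1. The critical loss probability for stabilization in equilibrium equals the cooperative one, at every discount factor (Theorem 1).
2. The best weighted Nash cost of patient players is given by an exact variational formula (Theorem 2). The lower bound covers all Nash equilibria, and perfect equilibria attain it in the limit.
3. A commutation condition decides whether this cost is the cooperative optimum. A small semidefinite program gives the excess to first order in the loss probability (Theorem 3).
4. One stale sample per packet removes the excess, although it does not change the cooperative optimum (Theorem 4).

Several ideas come from other settings. Undetectable deviations are central in [11]. Their link with cyclical monotonicity and optimal transport appears in mechanism design and communication games [12]–[14]. The closest of these to our work is [13], where the state is an exogenous finite Markov chain. Law-preserving transformations of Gaussian innovations are used for stealthy attacks in [15]. Our constructions use promised continuation costs [16], restarted punishments [17] and statistical review [18], [19]. In the present game the state is controlled, unbounded and possibly unstable, and it is the channel that creates the transport constraint.

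Section II formulates the game. Section III treats stabilization and Section IV the best equilibrium cost. Section V gives an example, and Section VI concludes.

*Notation.* We write $|x|_Q^2=x^\top Qx$. A matrix is Schur if its spectral radius is below one. The letter $C$ denotes finite constants that may change from line to line. Superscripts $L$ and $R$ refer to the two players.

## II. Problem Formulation

Consider the system

$$x_{k+1}=Ax_k+Bu_k+B^Rv_k+w_k,\qquad \mathcal B=[\,B\ \ B^R\,], \tag{1}$$

with state $x_k\in\mathbb R^n$, local input $u_k\in\mathbb R^{m_1}$ and remote input $v_k\in\mathbb R^{m_2}$, where $m_1,m_2\ge1$. The noises $w_k$ are i.i.d. $\mathcal N(0,\Sigma)$, and $w$ denotes an independent copy.

The packet containing $x_k$ arrives when $\gamma_k=1$. For $k\geq1$ the $\gamma_k$ are i.i.d. Bernoulli variables, independent of the noise, with $\mathbb P(\gamma_k=1)=p=1-q$. The initial state is fixed and known, and $\gamma_0=1$.

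The information structure is that of [4]. The remote player knows the public history

$$h_k=(\gamma_0,\dots,\gamma_k,\ \gamma_0x_0,\dots,\gamma_kx_k,\ v_0,\dots,v_{k-1}).$$

The local player knows $h_k$, $x_0,\dots,x_k$ and $u_0,\dots,u_{k-1}$. A strategy is a sequence of Borel stochastic kernels from a player's information to its input. The players move simultaneously and randomize independently. In particular, $v_k$ is independent of $(x_k,u_k)$ given $h_k$.

For $\beta\in(0,1)$, player $i\in\{L,R\}$ minimizes

$$J^i_\beta=(1-\beta)\sum_{k\ge0}\beta^k\,\mathbb E\,c^i(x_k,u_k,v_k),\qquad c^i=|x|^2_{Q^i}+|u|^2_{S^i}+|v|^2_{M^i}. \tag{2}$$

A *continuation cost* is the corresponding sum from a given time onward, discounted to that time and without the factor $1-\beta$.

**Assumption 1.** The matrices $Q^i,S^i,M^i,\Sigma$ are positive definite, $B$ has full column rank, and $0<p<1$.

This assumption holds throughout. It implies $C^{-1}c^L\le c^R\le Cc^L$.

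**Definition 1.** A *Nash equilibrium* is a strategy pair with finite costs in which neither player can lower its cost by changing its own strategy.

Suppose that $u_k$ is a function of $(h_k,x_k)$. The remote belief $b(h_k)$ is then defined at every public history. It is the point mass at $x_k$ if $\gamma_k=1$. Otherwise it is the law of $Ax+Bu_{k-1}(h_{k-1},x)+B^Rv_{k-1}+w$ with $x\sim b(h_{k-1})$.

**Definition 2.** A *perfect equilibrium* is a pure Nash equilibrium of this form in which both continuation strategies are optimal after every history, including histories that follow deviations. The remote player evaluates costs under $b(h_k)$.

**Problem.** Decide when a stabilizing equilibrium exists, and find the least equilibrium value of $\lambda J^L_\beta+(1-\lambda)J^R_\beta$ as $\beta\uparrow1$.

## III. Stabilizing Nash Equilibrium

**Theorem 1.** Under Assumption 1, the following are equivalent.

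- (a) Some strategy pair gives $\sup_k\mathbb E|x_k|^2<\infty$.
- (b) The pairs $(A,\mathcal B)$ and $(\sqrt q\,A,B)$ are stabilizable.
- (c) For every $\beta\in(0,1)$ there is a perfect equilibrium with $\sup_k\mathbb E(|x_k|^2+|u_k|^2+|v_k|^2)<\infty$.

Condition (b) is the cooperative threshold of [4]. The new assertion is (c), and its proof rests on two propositions.

We use a public reference state $\hat x_k$ and a reference input $a_k=(a_k^L,a_k^R)$, with $v_k=a_k^R$. Put $e_k=x_k-\hat x_k$, $\tilde u_k=u_k-a^L_k$ and $\hat x_k^+=A\hat x_k+\mathcal Ba_k$. The reference state is updated by

$$\begin{aligned}\varepsilon_{k+1}&=x_{k+1}-\hat x_k^+=Ae_k+B\tilde u_k+w_k,\\ \hat x_{k+1}&=\hat x^+_k+\gamma_{k+1}\varepsilon_{k+1},\qquad e_{k+1}=(1-\gamma_{k+1})\varepsilon_{k+1}.\end{aligned}\tag{3}$$

**Proposition 1.** Assume (b). Fix $\beta$ and a gain $K$ such that $\Phi=A+\mathcal BK$ is Schur. There are a public Borel rule for updating $a_k$, a matrix $\bar F$ and a quadratic function $W$ with the following properties.

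1. From any initial $(\hat x,a,e)$, the policy $\tilde u_k=\bar Fe_k$ is a best reply of the local player. Its continuation cost is $W(\hat x,a,e)$, and it keeps the second moments of the state and the inputs bounded.
2. There is a Borel map $\alpha$ such that $W(\hat x,\alpha(\hat x,f),e)=W(\hat x,K\hat x,e)+f$ for all $\hat x,e$ and all $f\ge0$.

We call this strategy pair the *basic scheme*. By item 2, the remote player can charge the local player any fine $f\geq0$.

*Proof. Step 1: the function $W$.* Choose $F_0$ with $\sqrt q(A+BF_0)$ Schur. For parameters $\eta,\kappa>0$, define $\bar P,\Gamma,\bar\Pi$ by

$$\begin{aligned}|x|^2_{\bar P}&=c^L(x,Kx)+\eta|(x,Kx)|^2+\beta|\Phi x|^2_{\bar P},\\ \Gamma&=\kappa I+q(A+BF_0)^\top\Gamma(A+BF_0),\\ |e|^2_{\bar\Pi}&=\min_u\big\{|e|^2_{Q^L}+|u|^2_{S^L}+\beta|Ae+Bu|^2_\Gamma\big\}.\end{aligned}$$

Let $\bar Fe$ be the minimizer. Testing with $u=F_0e$ gives

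$$q(A+B\bar F)^\top\Gamma(A+B\bar F)\le q\bar\Pi/\beta\le\Gamma-(\kappa-C)I, \tag{4}$$

where $C$ does not depend on $\kappa$. Hence $\sqrt q(A+B\bar F)$ is Schur for large $\kappa$.

Choose a linear map $\ell$ with $B^\top\ell(a)=S^La^L$. With $z=(\hat x,a)$ and $c_0=\beta\operatorname{tr}(\Gamma\Sigma)/(1-\beta)$, set

$$\begin{aligned}W(z,e)&=c^L(z)+\eta|z|^2+\beta|\hat x^+|^2_{\bar P}+2\big(Q^L\hat x-A^\top\ell(a)\big)^\top e+|e|^2_{\bar\Pi}+c_0,\\ W^+(z,\varepsilon)&=\beta^{-1}\big(\eta|z|^2-2\ell(a)^\top\varepsilon\big)+|\hat x^+|^2_{\bar P}+|\varepsilon|^2_\Gamma+c_0 .\end{aligned}$$

Put $\bar H=S^L+\beta B^\top\Gamma B$. Completing the square gives

$$c^L(\hat x+e,a^L+\tilde u,a^R)+\beta\,\mathbb EW^+(z,Ae+B\tilde u+w)=W(z,e)+|\tilde u-\bar Fe|^2_{\bar H}. \tag{5}$$

*Step 2: fines.* Fix a unit vector $\iota\in\mathbb R^{m_2}$. Since $\ell$ depends only on $a^L$,

$$W(\hat x,K\hat x+t(0,\iota),e)-W(\hat x,K\hat x,e)=\vartheta t^2+2t\,\zeta^\top\hat x$$

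for a fixed vector $\zeta$ and a number $\vartheta\ge\lambda_{\min}(M^L)$. Equate the right side to $f$. Take the root with $t\,\zeta^\top\hat x\ge0$, choosing $t\ge0$ in a tie. This defines $\alpha$, proves item 2, and gives

$$|\alpha(\hat x,f)-K\hat x|^2\le f/\lambda_{\min}(M^L). \tag{6}$$

Define $f(z,\varepsilon)$ by

$$p\,f=W^+(z,\varepsilon)-qW(\hat x^+,K\hat x^+,\varepsilon)-pW\big(\hat x^++\varepsilon,K(\hat x^++\varepsilon),0\big).$$

Because $W(x,Kx,0)=|x|^2_{\bar P}+c_0$, we have

$$p\,f=\eta|z|^2/\beta+2\varepsilon^\top\Omega z+\varepsilon^\top(\Gamma-q\bar\Pi-p\bar P)\varepsilon,$$

where the matrix $\Omega$ does not depend on $\kappa$. By (4), for each $\eta$ we can take $\kappa$ so large that

$$0\le f(z,\varepsilon)\le 2\eta|z|^2/(p\beta)+C|\varepsilon|^2. \tag{7}$$

The update rule is $a_{k+1}=\alpha\big(\hat x_{k+1},\gamma_{k+1}f(z_k,\varepsilon_{k+1})\big)$, which is public. By construction, the average of $W(z_{k+1},e_{k+1})$ over $\gamma_{k+1}$ equals $W^+(z_k,\varepsilon_{k+1})$.

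*Step 3: stability.* Let $\tilde u_k=\bar Fe_k$. Then $e_k$ and $\varepsilon_k$ are bounded in $L^2$. Put $d_k=a_k-K\hat x_k$, and measure $\hat x_k$ in a norm in which $\Phi$ contracts by a factor $\theta<1$. By (3), (6) and (7), the $L^2$ norms satisfy

$$\|\hat x_{k+1}\|\le\theta\|\hat x_k\|+C_0\|d_k\|+C,\qquad \|d_{k+1}\|\le C_0\sqrt\eta\,(\|\hat x_k\|+\|d_k\|)+C,$$

where $C_0$ depends on neither $\eta$ nor $\kappa$. Fix $\eta$ so small that this $2\times2$ system is stable, and then fix $\kappa$ as above. All the second moments are then bounded.

*Step 4: optimality.* Take any local strategy with finite cost. For $k\ge1$, the vector $d_k$ vanishes when $\gamma_k=0$, and $|d_k|\le|v_k|+C|x_k|$ when $\gamma_k=1$. Moreover, $\hat x_{k+1}$ is either $x_{k+1}$ or $\Phi\hat x_k+\mathcal Bd_k$. Since $\Phi$ is Schur, it follows that $\sum_k\beta^k\mathbb E(|z_k|^2+|e_k|^2)<\infty$.

Therefore $\beta^k\mathbb EW(z_k,e_k)\to0$. Summing (5) shows that the continuation cost equals $W(z_0,e_0)+\sum_k\beta^k\mathbb E|\tilde u_k-\bar Fe_k|^2_{\bar H}$. ∎

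The next proposition provides the remote player's incentives. A *plan* is a pure strategy pair, with $u_k$ a function of $(h_k,x_k)$, specified on the histories where the remote player has always followed it.

**Proposition 2.** Assume (b). Suppose that, from every $(h_k,x_k)$ covered by a plan, its local strategy is a best reply with finite cost. Then the plan extends to a perfect equilibrium.

*Proof.* We assign a current plan to each public history by induction on time. Let $\varrho(h_k)$ be the remote continuation cost under $b(h_k)$ if the current plan is followed forever.

If $v_k$ agrees with the current plan, that plan is kept. Otherwise the basic scheme is started at time $k+1$. Its reference state is the mean of $b(h_{k+1})$. Its first reference input is $(t\iota',0)$, where $\iota'\neq0$ is fixed and $t\geq0$ solves $\beta t^2|\iota'|^2_{S^R}=\varrho(h_k)$.

These objects are Borel functions of the history, and they are finite. Indeed, under the original plan, a history is reached from its last reception with positive probability. Its conditional local cost is thus finite, and so is $\varrho$. Under a basic scheme the local input is affine in the state. Beliefs therefore keep finite second moments, and $\varrho\le C\int W\,db<\infty$.

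The local player is optimal after every history, because the remote strategy follows the current plan from then on.

Suppose that the remote player deviates at time $j$. Then $u_{j+1}$ has conditional mean $t\iota'$, whatever the remote player does afterwards. This input alone costs the remote player at least $\varrho(h_j)$, discounted to time $j$. Thus any remote strategy from $h_k$, with first deviation time $\sigma$, costs at least

$$\mathbb E\Big[\sum_{k\le j<\sigma}\beta^{j-k}c^R(x_j,u_j,v_j)+\beta^{\sigma-k}\varrho(h_\sigma)\mathbf 1_{\{\sigma<\infty\}}\Big]=\varrho(h_k).\qquad∎$$

*Proof of Theorem 1.* Propositions 1 and 2 give (b)⇒(c), and (c)⇒(a) is immediate.

Assume (a), and let $\xi\ne0$ satisfy $\xi^*A=\mu\xi^*$ and $\xi^*B=0$. The numbers $s_k=\mathbb E\operatorname{Var}(\xi^*x_k\mid h_k)$ obey $s_{k+1}=q(|\mu|^2s_k+\xi^*\Sigma\xi)$. They are bounded, so $q|\mu|^2<1$. If also $\xi^*B^R=0$, the unconditional variances obey the same recursion without the factor $q$, so $|\mu|<1$. The Hautus test gives (b). ∎

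**Remark 1.** This equilibrium has finite-dimensional memory on its path. It is nonlinear, because the remote input contains a square root of the fine. No uniqueness is claimed.

## IV. The Best Nash Equilibrium

### A. Preliminaries

**Assumption 2.** Condition (b) of Theorem 1 holds and $A$ is invertible.

This assumption is in force for the whole section. Fix $\lambda\in[0,1]$. The symbols $c,Q,S,M,J_\beta$ denote weighted averages, for example $S=\lambda S^L+(1-\lambda)S^R$. Constants no longer depend on $\beta$.

The cooperative Riccati equations [4] can be written as

$$\begin{aligned}|x|^2_P&=\min_a\big\{c(x,a)+|Ax+\mathcal Ba|_P^2\big\},\\ |e|^2_\Pi&=\min_u\big\{|e|_Q^2+|u|_S^2+|Ae+Bu|_\Psi^2\big\},\qquad \Psi=pP+q\Pi .\end{aligned}$$

The equation for $\Psi$ is the standard one for $(\sqrt qA,B)$ with state weight $pP+qQ$. Hence positive definite solutions exist, and the minimizers $K^*x$ and $Fe$ make $A+\mathcal BK^*$ and $\sqrt q(A+BF)$ Schur. Put

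$$G=B^\top\Psi B,\qquad H=S+G,\qquad J^*=\operatorname{tr}(\Psi\Sigma).$$

Then $F=-H^{-1}B^\top\Psi A$ and

$$|e|_Q^2+|u|_S^2+|Ae+Bu|_\Psi^2=|e|^2_\Pi+|u-Fe|_H^2 . \tag{8}$$

The first lemma is the usual cooperative decomposition, cf. [4], [6]. It identifies $J^*$ as the limiting cooperative optimum.

**Lemma 1.** For a strategy pair with finite cost, take $\hat x_k=\mathbb E[x_k|h_k]$ and $a_k=(\mathbb E[u_k|h_k],v_k)$. For $\beta\ge1/2$,

$$\big(1+C(1-\beta)\big)J_\beta\ \ge\ J^*+(1-\beta)\sum_k\beta^k\,\mathbb E|\tilde u_k-Fe_k|^2_H . \tag{9}$$

The pair $a_k=K^*\hat x_k$, $\tilde u_k=Fe_k$ satisfies $J_\beta\to J^*$ as $\beta\uparrow1$.

*Proof.* These variables satisfy (3), and $(e_k,\tilde u_k,w_k)$ has mean zero given $(h_k,v_k,\gamma_{k+1})$. Let $V_k=\mathbb E(|\hat x_k|_P^2+|e_k|_\Pi^2)$. Orthogonality and (8) give

$$\mathbb Ec(x_k,u_k,v_k)+V_{k+1}-V_k\ge J^*+\mathbb E|\tilde u_k-Fe_k|_H^2,$$

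with equality when $a_k=K^*\hat x_k$. Multiply by $(1-\beta)\beta^k$, sum, and use $0\le V_k\le C\,\mathbb Ec(x_k,u_k,v_k)$. This gives (9). For the linear pair, $V_k$ is bounded, which gives the limit. ∎

For a law of $(e,u)$ with finite second moments, we call the laws of $e$ and of $Ae+Bu$ its *endpoints*.

**Definition 3.** Such a law is *monotone* if it minimizes $\mathbb E|u|^2_{S^L}$ among all laws with the same endpoints.

When $B$ is square, this is the quadratic optimal transport problem of Brenier [20]. The endpoints determine $\mathbb Eu$, so translations of $(e,u)$ preserve monotonicity.

**Lemma 2.** Every law with finite second moments has the same endpoints as some monotone law. That monotone law is unique if $e$ is deterministic or has a density.

*Proof.* The laws with given endpoints form a weakly compact set, and the cost is lower semicontinuous. This gives existence. Uniqueness is clear for deterministic $e$.

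Suppose that $e$ has a density, so that $z=Ae$ has one too. We use the following fact [21, Theorem 6.1.4]: an optimal plan of finite cost, for a lower semicontinuous cost with values in $[0,\infty]$, is concentrated on a cyclically monotone Borel set. Here, moving $z$ to $z+Bu$ costs $|u|^2_{S^L}$, and all other moves cost $+\infty$.

If $(z,u)$ and $(z+Bs,u')$ correspond to two points of that set, exchanging their destinations gives

$$s^\top S^L(u'-u+s)\ge0 .$$

Let $\iota$ be a coordinate vector. Along each line $z+tB\iota$, the possibly multivalued quantity $\iota^\top S^L(u+t\iota)$ is therefore nondecreasing in $t$. It has several values for at most countably many $t$. The set of points $z$ carrying several values is analytic, hence Lebesgue measurable, and it is null by Fubini's theorem.

Thus $u$ is a function of $e$ under every minimizer. The average of two minimizers is a minimizer, so the two coincide. ∎

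The next definition describes local behavior $j$ steps after the latest reception.

**Definition 4.** A *loss policy* is a sequence $\pi=(\pi_j)_{j\ge0}$ of centered laws of $(e,u)$ such that:

- $e=0$ under $\pi_0$;
- the law of $e$ under $\pi_{j+1}$ is the law $\mu_j$ of $Ae+Bu+w$ under $\pi_j$;
- $\sum_jq^j\int(|e|^2+|u|^2)\,d\pi_j<\infty$.

It is monotone if every $\pi_j$ is monotone. Define

$$D=\inf_{\pi\ \text{monotone}}\ \sum_{j\ge0}pq^j\int|u-Fe|_H^2\,d\pi_j . \tag{10}$$

**Lemma 3.** The value $D$ is finite. If $N\ge1$ and $\pi_0,\dots,\pi_N$ are centered monotone laws satisfying the first two conditions of Definition 4, then

$$\sum_{j\le N}pq^j\int|u-Fe|_H^2\,d\pi_j\ge D-C/N .$$

*Proof.* Write $b_j=\int|e|^2d\pi_j$. Given the law of $e$ at an index $i$, continue with $u=Fe$, and replace each resulting law by a monotone law with the same endpoints. The replacement does not increase $\mathbb E|u|^2_{S^L}$. Since $\sqrt q(A+BF)$ is Schur, this tail satisfies the summability condition and contributes at most $Cq^i(b_i+1)$ to (10). Taking $i=0$ shows that $D<\infty$.

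For the second assertion, we may assume that the displayed sum is at most $D$. The same Schur property then gives $\sum_{j\le N}q^jb_j\le C$. So $q^ib_i\le C/N$ for some $1\le i\le N$. Also $b_i\ge\operatorname{tr}\Sigma$. Attaching the above tail at this index produces a monotone loss policy and adds at most $C/N$. ∎

### B. The limiting equilibrium cost

**Theorem 2.** Under Assumptions 1 and 2, for every $\lambda\in[0,1]$,

$$\lim_{\beta\uparrow1}\ \inf_{\text{Nash equilibria}}J_\beta\;=\;\lim_{\beta\uparrow1}\ \inf_{\text{perfect equilibria}}J_\beta\;=\;J^*+D .$$

We prove three propositions first.

**Proposition 3.** In every Nash equilibrium, at every discount factor, the conditional law of $(x_k,u_k)$ given $h_k$ is almost surely monotone.

*Proof.* Denote these conditional laws by $\chi_j(h_j)$, and suppose that the assertion fails at time $k$. The pairs of laws with equal endpoints, of which the second has strictly smaller $\mathbb E|u|^2_{S^L}$, form a Borel set. The Jankov–von Neumann selection theorem [22, Ch. 7], followed by a modification on a null set, gives a Borel kernel $\chi'_k(h_k)$ with the following properties. It almost surely has the endpoints of $\chi_k(h_k)$ and no greater cost, and its cost is smaller with positive probability.

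Let the local player draw $u_j$ from $\chi_j(h_j)(\cdot\,|x_j)$ for $j\ne k$, and draw $u_k$ from $\chi'_k(h_k)(\cdot\,|x_k)$. With the remote strategy fixed, the law of $(h_{j+1},x_{j+1})$ is determined by that of $(h_j,Ax_j+Bu_j)$. By induction, the law of $(h_j,x_j)$ is unchanged for every $j$.

All terms of $J^L_\beta$ are therefore unchanged except $\mathbb E|u_k|^2_{S^L}$, which decreases. This contradicts equilibrium. ∎

Let $\tau_k$ be the time elapsed since the latest reception, so that $\tau_k=0$ when $\gamma_k=1$.

**Proposition 4.** For $\beta\ge1/2$, every Nash equilibrium satisfies $J_\beta\ge J^*+D-C\sqrt{1-\beta}$.

*Proof.* Use the variables of Lemma 1, and put $r_k=\mathbb E[|\tilde u_k-Fe_k|_H^2\mid h_k]$. On the event $\{\tau_{t+N}=N\}$, consider the conditional laws of $(e_{t+j},\tilde u_{t+j})$ given $h_{t+j}$, for $0\le j\le N$. By (3) and Proposition 3, they almost surely satisfy the hypotheses of Lemma 3. Hence

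$$\sum_{j\le N}pq^jr_{t+j}\ge(D-C/N)^+$$

on this event, whose probability is at least $pq^N$. Future losses are independent of the current history, so

$$\mathbb E[r_{t+j};\tau_{t+N}=N]=q^{N-j}\,\mathbb E[r_{t+j};\tau_{t+j}=j].$$

It follows that $\sum_{j\le N}\mathbb E[r_{t+j};\tau_{t+j}=j]\ge D-C/N$. Multiplying by $(1-\beta)\beta^{t+N}$ and summing over $t$ gives

$$(1-\beta)\sum_k\beta^k\mathbb Er_k\ge\beta^N(D-C/N).$$

Take $N=\lceil(1-\beta)^{-1/2}\rceil$ and apply (9). ∎

The next proposition shows that every monotone loss policy can be sustained.

**Proposition 5.** Let $\Phi=A+\mathcal BK$ be Schur, and let $\pi$ be a monotone loss policy. Define $P^i$ by $|x|^2_{P^i}=c^i(x,Kx)+|\Phi x|^2_{P^i}$, and put

$$g^i(e,u)=|e|^2_{Q^i}+|u|^2_{S^i}+p\,\mathbb E|Ae+Bu+w|^2_{P^i},\qquad \bar J^i=\sum_jpq^j\int g^i\,d\pi_j .$$

There are perfect equilibria, one for each $\beta$, with $J^i_\beta\to\bar J^i$ for both players as $\beta\uparrow1$.

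*Proof. Step 1: construction.* Let $\varphi_1,\varphi_2,\dots$ enumerate the sines and cosines on $\mathbb R^n$ with rational frequency vectors. A review length $T=T(\beta)$ is chosen in Step 2. For $k<T$ the remote player uses (3), with $\hat x_0=x_0$ and $a_k=K\hat x_k$. It records the public statistics

$$\begin{aligned}Y&=\sum_{k<T}\beta^k\gamma_{k+1}\hat x_k\varepsilon_{k+1}^\top,\\ Y_{jl}&=\sum_{k<T}\beta^k\gamma_{k+1}\mathbf 1_{\{\tau_k=j\}}\Big(\varphi_l(\varepsilon_{k+1})-\int\varphi_l\,d\mu_j\Big),\\ \Xi&=(1-\beta)^{-1/4}\Big(|Y|+\sum_{j,l}2^{-j-l}|Y_{jl}|+\beta^T|\hat x_T|^2\Big).\end{aligned}$$

At time $T$ the basic scheme is started with $a_T=\alpha(\hat x_T,\beta^{-T}\Xi)$.

By Proposition 1, the local player faces a finite-horizon problem with state $(h_k,x_k)$ and terminal cost $W(\hat x_T,K\hat x_T,e_T)+\beta^{-T}\Xi$. The transitions are weakly continuous. The costs are nonnegative and continuous, grow at most quadratically, and the stage cost is coercive in $u$. Backward induction therefore gives finite lower semicontinuous value functions and a Borel policy that is optimal from every state [22, Sec. 8.3]. Proposition 2 extends this plan to a perfect equilibrium.

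Write $\langle f_k\rangle=(1-\beta)\sum_{k<T}\beta^k\mathbb Ef_k$. For any local behavior before $T$ that is followed by optimal play,

$$J^L_\beta=\langle c^L\rangle+(1-\beta)\beta^T\mathbb EW(\hat x_T,K\hat x_T,e_T)+(1-\beta)\mathbb E\Xi . \tag{11}$$

All three terms are nonnegative.

*Step 2: a comparison strategy.* Let the local player draw $\tilde u_k$ from $\pi_{\tau_k}(\cdot\,|e_k)$ during the review. Given $h_k$, the pair $(e_k,\tilde u_k)$ then has law $\pi_{\tau_k}$. Since $\mathbb P(\tau_k=j)\le q^j$, the second moments of $e_k,\tilde u_k,\varepsilon_k,\hat x_k$ are bounded, uniformly in $\beta$ and $T$. Using $\hat x_k=\Phi^{\tau_k}\hat x_{k-\tau_k}$, we also get

$$\mathbb E|\hat x_k|^2|\varepsilon_{k+1}|^2\le C\sum_jq^j\int|\varepsilon|^2d\mu_j<\infty .$$

The summands of $Y$ and $Y_{jl}$ are martingale differences. Hence $\mathbb E|Y|$ and $\mathbb E|Y_{jl}|$ are at most $C(1-\beta)^{-1/2}$, uniformly in $j,l$. The last term of (11) is thus $O((1-\beta)^{1/4})$.

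Choose $T$ so large that $\beta^T\le1-\beta$ and that the middle term of (11) is at most $1-\beta$ for this strategy. Dominated convergence then gives $\langle g^L(e_k,\tilde u_k)\rangle\to\bar J^L$.

*Step 3: consequences of a bounded cost.* Consider any family of local strategies for which (11) stays bounded as $\beta\uparrow1$. The stability of $\Phi$ gives $\langle|\hat x_k|^2\rangle\le C\langle|x_k|^2\rangle$. Therefore $\langle|\hat x_k|^2+|e_k|^2+|\tilde u_k|^2+|\varepsilon_{k+1}|^2\rangle$ is bounded.

Since $(1-\beta)\mathbb E\Xi$ is bounded, Jensen's inequality and the independence of $\gamma_{k+1}$ give

$$\begin{gathered}\langle\hat x_k\varepsilon_{k+1}^\top\rangle\to0,\qquad(1-\beta)\beta^T\mathbb E|\hat x_T|^2\to0,\\ \Big\langle\mathbf 1_{\{\tau_k=j\}}\Big(\varphi_l(\varepsilon_{k+1})-\int\varphi_l\,d\mu_j\Big)\Big\rangle\to0\quad\text{for all } j,l.\end{gathered} \tag{12}$$

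By (3),

$$\langle\hat x_ke_k^\top\rangle=\beta q\,\Phi\langle\hat x_k\varepsilon_{k+1}^\top\rangle-(1-\beta)\beta^T\mathbb E\hat x_Te_T^\top .$$

This tends to zero by (12) and the Cauchy–Schwarz inequality, since $|e_T|\le|\varepsilon_T|$. As $B$ is injective, $\langle\hat x_k\tilde u_k^\top\rangle\to0$ as well. So the cross terms in $\langle c^i\rangle$ vanish in the limit. Furthermore,

$$\langle c^i(\hat x_k,K\hat x_k)\rangle=\big\langle|\hat x_k|^2_{P^i}-|\hat x_{k+1}|^2_{P^i}\big\rangle+p\big\langle|\varepsilon_{k+1}|^2_{P^i}\big\rangle+o(1).$$

The first term on the right tends to zero, by summation by parts and (12). Hence

$$\langle c^i\rangle=\langle g^i(e_k,\tilde u_k)\rangle+o(1),\qquad i=L,R. \tag{13}$$

In particular, the cost of the comparison strategy tends to $\bar J^L$.

*Step 4: identification of the best reply.* The equilibrium of Step 1 satisfies $\limsup J^L_\beta\le\bar J^L$. So (12) and (13) apply to it, and $\limsup\langle g^L\rangle\le\bar J^L$. Define measures

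$$\nu_j^\beta(E)=\big\langle\mathbf 1_{\{\tau_k=j,\ (e_k,\tilde u_k)\in E\}}\big\rangle .$$

Their masses tend to $pq^j$, and their second moments are bounded. Any sequence $\beta\uparrow1$ thus has a subsequence along which $\nu^\beta_j\to pq^j\pi'_j$ weakly for all $j$, where each $\pi'_j$ is a probability law.

By (12), $Ae+Bu+w$ has law $\mu_j$ under $\pi'_j$. A Gaussian characteristic function has no zeros, so $Ae+Bu$ has the same law under $\pi_j'$ as under $\pi_j$. Next, $e=0$ under $\pi'_0$, and

$$\int\varphi_l(e)\,d\nu^\beta_{j+1}=\beta q\big\langle\mathbf 1_{\{\tau_k=j\}}\varphi_l(\varepsilon_{k+1})\big\rangle+O(1-\beta).$$

Thus $e$ has law $\mu_j$ under $\pi'_{j+1}$. The laws $\pi'_j$ and $\pi_j$ therefore have the same endpoints for every $j$.

By Lemma 2, $\int g^Ld\pi'_j\ge\int g^Ld\pi_j$, with equality only if $\pi'_j=\pi_j$. On the other hand, lower semicontinuity and Fatou's lemma give

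$$\sum_jpq^j\int g^Ld\pi'_j\le\liminf\langle g^L\rangle\le\limsup\langle g^L\rangle\le\bar J^L .$$

Hence $\pi'=\pi$ and $\langle g^L\rangle\to\bar J^L$.

Apply the same lower semicontinuity to the nonnegative functions $g^R$ and $Cg^L-g^R$. This gives $\langle g^R\rangle\to\bar J^R$. Finally, the last two terms of (11) are the local cost from time $T$ onward, and they must tend to zero. Since $c^R\le Cc^L$, the remote cost from time $T$ onward also tends to zero. Now (13) completes the proof. ∎

*Proof of Theorem 2.* Proposition 4 gives the lower bound. For the upper bound, apply Proposition 5 with $K=K^*$, so that $\lambda P^L+(1-\lambda)P^R=P$. With $g=\lambda g^L+(1-\lambda)g^R$, identity (8) gives

$$\int g\,d\pi_j+q\int|e|^2_\Pi\,d\pi_{j+1}=J^*+\int\big(|e|^2_\Pi+|u-Fe|^2_H\big)d\pi_j .$$

Multiply by $pq^j$ and sum. The terms containing $\Pi$ cancel, so the limiting weighted cost is $J^*$ plus the sum in (10). Take the infimum over $\pi$. ∎

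### C. When the cooperative optimum is attainable

The infimum (10) is infinite dimensional, but a finite computation decides whether it is zero. Put $\Theta=A^{-1}B$ and $Z=(\Theta^\top\Sigma^{-1}\Theta)^{-1}$, and define

$$\delta=\min\big\{\operatorname{tr}(\Delta^\top H\Delta Z):\ S^L(H^{-1}S+\Delta)\ \text{is symmetric and positive semidefinite}\big\}. \tag{14}$$

This is a convex program in an $m_1\times m_1$ matrix. For its minimizer $\Delta$, let $\tilde F=F+\Delta Z\Theta^\top\Sigma^{-1}$.

**Theorem 3.** Under Assumptions 1 and 2, the following hold.

1. $D\ge q\delta$.
2. If $\sqrt q(A+B\tilde F)$ is Schur, then $D\le\operatorname{tr}\big((\tilde F-F)^\top H(\tilde F-F)\tilde\Sigma\big)$, where $\tilde\Sigma=q\Sigma+q(A+B\tilde F)\tilde\Sigma(A+B\tilde F)^\top$.
3. As $q\downarrow0$ with the other data fixed, $D=q\delta+O(q^2)$, where $\delta$ is evaluated at $q$.
4. $D=0$ if and only if $\lambda=1$ or
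$$S^R(S^L)^{-1}G=G(S^L)^{-1}S^R . \tag{15}$$

Condition (15) says that one change of basis diagonalizes the three quadratic forms $S^L$, $S^R$ and $G$.

*Proof.* 1) Let $\pi$ be a monotone loss policy and let $j\ge1$. Realize $\pi_j$ with $e=e'+w$, where $w$ is independent of $e'$. The vector $s=Z\Theta^\top\Sigma^{-1}w$ has law $\mathcal N(0,Z)$ and is independent of $w-\Theta s$. Thus $e=e^\circ+\Theta s$, with $e^\circ$ independent of $s$.

For an orthogonal matrix $U$, put $O=Z^{1/2}UZ^{-1/2}$. The pair

$$(e^\circ+\Theta Os,\ \ u+s-Os)$$

has the same endpoints as $(e,u)$. Let $r=u+s$ and $X=\mathbb E[rs^\top]Z^{-1}$. Monotonicity gives $\mathbb E|r-Os|^2_{S^L}\ge\mathbb E|r-s|^2_{S^L}$. Equivalently, $U=I$ maximizes

$$\operatorname{tr}\big(UZ^{1/2}X^\top S^LZ^{1/2}\big)$$

over all orthogonal $U$. By the singular value decomposition, this forces $S^LX$ to be symmetric and positive semidefinite.

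Since $F\Theta=H^{-1}S-I$, the linear regression of $u-Fe$ on $s$ has coefficient $X-H^{-1}S$. This matrix is feasible in (14), so $\mathbb E|u-Fe|_H^2\ge\delta$. Now use $\sum_{j\ge1}pq^j=q$.

2) We show that $u=\tilde Fe$ is monotone for any square-integrable $e$. Put $X=H^{-1}S+\Delta$, so that $\tilde F\Theta=X-I$. Let $B^+$ be a left inverse of $B$, and write $Ae=z+Bs$ with $s=B^+Ae$.

For any competitor $(e,u')$ with the same endpoints, put $y'=Ae+Bu'$ and $r'=s+u'-\tilde FA^{-1}z$. Since $z=(I-BB^+)y'$ and $s+u'=B^+y'$, the vector $r'$ is a linear function of $y'$. It equals $Xs$ when $u'=\tilde Fe$. Hence it always has the law of $Xs$.

Expanding $u'=B^+y'-s$ shows that $\mathbb E|u'|^2_{S^L}$ equals $-2\,\mathbb Es^\top S^Lr'$ plus a quantity determined by the endpoints. Write $r'=Xs'$. The seminorm $|s'|_{S^LX}$ depends only on $Xs'$, so it has the law of $|s|_{S^LX}$. The Cauchy–Schwarz inequality gives $\mathbb Es^\top S^Lr'\le\mathbb E|s|^2_{S^LX}$, with equality for $u'=\tilde Fe$. This proves monotonicity.

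Under the Schur hypothesis, $u=\tilde Fe$ defines a loss policy with $\sum_jpq^j\int ee^\top d\pi_j=\tilde\Sigma$. Substituting it in (10) gives the bound.

3) The matrix $P$ does not depend on $q$, and $Q\le\Pi\le Q+A^\top\Psi A$. So $\Psi$, $H$ and $F$ stay bounded as $q\downarrow0$. Since $\Delta=-H^{-1}S$ is feasible in (14), $\tilde F$ stays bounded too. Thus item 2 applies for small $q$, with $\tilde\Sigma=q\Sigma+O(q^2)$. Finally, $\operatorname{tr}((\tilde F-F)^\top H(\tilde F-F)\Sigma)=\delta$.

4) If $\delta=0$, then $\tilde F=F$, and item 2 gives $D=0$. Together with item 1, this shows that $D=0$ exactly when $S^LH^{-1}S$ is symmetric and positive semidefinite.

Change the input basis so that $S^L=I$. The matrix $H^{-1}S$ is symmetric exactly when $H$ and $S$ commute, and it is then positive definite. The identity $HS-SH=(1-\lambda)(GS^R-S^RG)$ finishes the proof. ∎

**Remark 2.** Condition (15) always holds when $m_1=1$. For $m_1\ge2$ it is restrictive. Fix $\lambda\in(0,1)$ and the weighted data, and let $S^L$ vary with $S^R$ adjusted accordingly. The condition then says that $S^LS^{-1}G$ is symmetric. Unless $G$ is a multiple of $S$, this confines $S^L$ to a proper linear subspace of the symmetric matrices.

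A small change in the packet format removes the obstruction.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let the packet sent at each time $k\geq1$ contain $(x_{k-1},x_k)$. Then the limiting cooperative optimum is still $J^*$, and there are perfect equilibria with $J_\beta\to J^*$ as $\beta\uparrow1$.

*Proof.* A reception still reveals the current state, and a loss still reveals nothing. Hence Lemma 1 and Propositions 1 and 2 hold with the same proofs. Lemma 1 gives the first assertion.

Run the proof of Proposition 5 with $K=K^*$ and the loss policy $u=Fe$, which need not be monotone. In $Y_{jl}$, use sines and cosines of the pair $(e_k,\varepsilon_{k+1})$, centered at their means under $\pi_j$. This pair is now public when $\gamma_{k+1}=1$. Steps 1–3 are otherwise unchanged.

In Step 4, the pair $(e,Ae+Bu+w)$ has the same law under $\pi'_j$ as under $\pi_j$. Dividing by the Gaussian characteristic function and using the injectivity of $B$ gives $\pi'_j=\pi_j$. Monotonicity was used only to obtain this equality, so the rest of Step 4 applies. The computation in the proof of Theorem 2 shows that the limiting weighted cost is $J^*$. ∎

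## V. Numerical Example

The following family shows that $D/J^*$ is unbounded at every fixed $q\in(0,1)$. Let $\lambda=1/2$, $\omega>0$ and $\epsilon=1/\big(2(2\omega^2+1)^2\big)$, and take

$$A=\omega\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad B=\Sigma=I_2,\qquad B^R=\begin{bmatrix}0\\1\end{bmatrix},\qquad M^L=M^R=1,$$

$$Q^L=S^L=\epsilon I_2,\qquad Q^R=\epsilon I_2+2\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad S^R=\epsilon I_2+\begin{bmatrix}0&0\\0&2\end{bmatrix}.$$

Assumptions 1 and 2 hold.

First apply $v=0$ and $u=(-2\omega x^{(1)},0)^\top$. In steady state, $x^{(1)}+x^{(2)}$ has variance $2$, and each coordinate has variance $2\omega^2+1$. The average cost is $2+2\epsilon(2\omega^2+1)^2=3$. Hence $J^*\le3$.

Next, $X=H^{-1}S+\Delta$ is symmetric, $\tilde F=(X-I)A$, and $AA^\top=2\omega^2I$. Apply (8) with $e=w$ and $u=\tilde Fw$, and use $\Psi\ge Q$. This gives

$$\delta+\operatorname{tr}\Pi\ \ge\ 2\omega^2\big[X_{12}^2+(1-X_{22})^2+(X_{12}+X_{22})^2\big]\ \ge\ \tfrac23\omega^2 .$$

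The last inequality holds because $-X_{12}$, $1-X_{22}$ and $X_{12}+X_{22}$ sum to one. Since $J^*\ge q\operatorname{tr}\Pi$, Theorem 3 yields

$$J^*+D\ge\tfrac23\,q\,\omega^2,\qquad \frac{J^*+D}{J^*}\ge\tfrac29\,q\,\omega^2 .$$

For $q=0.1$ and $\omega=30$, cooperation costs at most $3$, while the best Nash cost of patient players is at least $60$ in the limit. By Theorem 4, one stale sample per packet brings that limit down to at most $3$.

## VI. Conclusion

Under Assumption 1, selfish local and remote controllers can stabilize the plant over exactly the same channels as cooperating ones. If the state matrix is also invertible, their best long-run cost exceeds the cooperative optimum by the transport value $D$. For $\lambda<1$ this value is zero exactly under the commutation condition (15). Transmitting two consecutive states in each packet eliminates the excess.

We have not found a closed form for $D$ at a general loss probability, and we do not know when linear loss policies attain it. Theorem 3 shows that they do so to first order in $q$.
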